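# Anchored Gradient Methods with Sharp Constants for Smooth Structured Nonconvex-Nonconcave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast extragradient (FEG) method of Lee and Kim has an $\mathcal O(1/k^2)$ rate on the squared gradient norm when the saddle gradient operator $F$ is $L$-Lipschitz continuous and $\rho$-comonotone with $\rho L>-\frac12$. The order is optimal, so this paper studies the leading constant. First, under the same two assumptions, we give a single-call method that works for all $\rho L\in(-1,1)$. Its constant is smaller than that of FEG, and is asymptotically sharp as $\rho L\to-1$. Second, when the Jacobian of $F$ has any fixed modulus of continuity, we determine the complexity exactly to leading order. Starting at distance $R$ from a solution, the number of evaluations that deterministic methods for $Fz=0$ need to reach $\|Fz\|\le\epsilon$ is
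$$(1+o(1))\,\frac{\pi+\psi}{\pi\sin\psi}\,\tan\Big(\frac{\pi\psi}{\pi+\psi}\Big)\,\frac{LR}{\epsilon},\qquad \psi=\arccos(\rho L).$$
Third, under the same regularity, a method that distinguishes the two players needs only $(2+o(1))LR/\epsilon$ evaluations, for every $\rho\le0$.

## 1 Introduction

Consider the smooth minimax problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y),\tag{1}$$
whose saddle gradient operator $F=(\nabla_xf,-\nabla_yf)$ is $L$-Lipschitz continuous and $\rho$-comonotone. Negative values of $\rho$ allow $f$ to be nonconvex-nonconcave. Let $z_*$ be a zero of $F$, and write $R=\|z_0-z_*\|$ and $\kappa=\rho L$.

The main theorem of Lee and Kim [15] states that, for $\kappa>-\frac12$, the FEG iterates satisfy
$$\|Fz_k\|^2\le\frac{4R^2}{(1/L+2\rho)^2k^2}.$$
Each iteration evaluates $F$ twice. To compare methods per evaluation, we say that a method has *speed* $\gamma$ if it reaches $\|Fz\|\le\epsilon$ within $(1+o(1))\,2LR/(\gamma\epsilon)$ evaluations. This corresponds to the bound $(4/\gamma^2+o(1))L^2R^2/N^2$ on the squared gradient norm after $N$ evaluations. FEG has speed $\frac12+\kappa$, which vanishes at $\kappa=-\frac12$.

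This paper asks how large the speed can be. The central quantity is
$$\gamma_*(\kappa)=\frac{2\pi\sin\psi}{\pi+\psi}\,\cot\frac{\pi\psi}{\pi+\psi},\qquad\psi=\arccos\kappa,\quad\kappa\in(-1,1).\tag{2}$$

The contributions are the following.

- The optimistic anchored gradient (OAG) method has speed $\frac{(1+\kappa)(3-\kappa)}{5-3\kappa}>\frac12+\kappa$ for all $\kappa\in(-1,1)$, under Lipschitz continuity and comonotonicity alone.
- The block anchored gradient (BAG) method keeps this speed up to an arbitrarily small loss. Its speed is arbitrarily close to $\gamma_*(\kappa)$ whenever the Jacobian is uniformly continuous, and it does not need to know the modulus. This is our main theorem.
- No deterministic method for $Fz=0$ has speed above $\gamma_*(\kappa)$. Hence (2) is exact, and OAG is asymptotically optimal as $\kappa\to-1$ without extra regularity.
- For problem (1) with a uniformly continuous Hessian, a variant named BAG-S has speed arbitrarily close to $1$ for every $\rho\le0$.

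## 2 Related work

### 2.1 Methods for convex-concave minimax problems

Anchoring originates in the Halpern iteration [11], which has speed $2\kappa$ for cocoercive operators [8, 14, 16]. Yoon and Ryu [25] obtained the $\mathcal O(1/k^2)$ rate for monotone Lipschitz operators, together with the lower bound $(1-o(1))L^2R^2/N^2$. FEG reduced the upper constant, counted per evaluation, to $16$. Anchored versions of Popov's single-call method [20] appear in [6, 22, 24] with larger constants, for instance $264$ in [22]. The main loop of OAG has the same form as these methods, but its parameters and analysis differ.

Jiang and Yoon [13] interpret FEG as an anchored proximal method with a relative error test of the type in [23]. The outer loop of BAG and the summability estimate (11) below are comonotone versions of their framework and of their Lemma 4.1.

For quadratic games, Azizian et al. [2] relate optimal rates to the shape of the spectrum. Shugart and Altschuler [21] prove the lower constant $27/4$ for span methods on monotone affine operators. They also attain the constant $1$ on convex-concave quadratics by treating the players differently, and they ask about non-quadratic problems. Our lower bound extends their approach from the half-disc to the spectral region of comonotone operators.

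Our inner solvers use conformal maps, as in classical semi-iterative methods [9], and generating functions, as in convolution quadrature [17]. The solver in BAG-S also draws on consensus optimization [18] and its accelerated form [2].

### 2.2 Methods for nonconvex-nonconcave minimax problems

Cai, Oikonomou and Zheng [5] extended FEG to composite problems in the range $\kappa>-\frac12$. Alacaoglu, Kim and Wright [1] reached $\kappa>-1$ by an inexact Halpern iteration. With the best proximal parameter, their Corollary 2.2 gives $\tilde{\mathcal O}\big(LR/((1+\kappa)^2\epsilon)\big)$ evaluations. Table 1 compares the methods whose bounds have no logarithmic factor.

**Table 1.** Rounded leading constant $4/\gamma^2$ of $L^2R^2/N^2$. The entries for BAG and BAG-S can be approached arbitrarily closely.

| Method | Assumptions | $\kappa=-0.9$ | $-\frac12$ | $-\frac13$ | $0$ | $\frac12$ |
|---|---|---|---|---|---|---|
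| FEG [15] | 1, 2 | – | – | 144 | 16 | 4 |
| OAG | 1, 2 | 1559 | 55.2 | 29.2 | 11.1 | 3.48 |
| BAG | 1, 2, 3 | 1217 | 35.1 | 18.0 | 6.75 | 2.37 |
| Lower bound for $Fz=0$ | 1, 2, 3 | 1217 | 35.1 | 18.0 | 6.75 | 2.37 |
| BAG-S, for problem (1) | 1, 2, 3 | 4 | 4 | 4 | 4 | – |

## 3 Preliminaries

Throughout, $F$ acts on a Euclidean space of arbitrary finite dimension. It is required to be a saddle gradient only where we say so. The first two assumptions are the conditions used in [15]; see [3] for comonotonicity.

**Assumption 1 ($L$-Lipschitz continuity).** $\|Fz-Fz'\|\le L\|z-z'\|$ for all $z,z'$.

**Assumption 2 ($\rho$-comonotonicity).** $\langle Fz-Fz',z-z'\rangle\ge\rho\|Fz-Fz'\|^2$ for all $z,z'$.

**Assumption 3 ($(\delta,r)$-regular Jacobian).** $F$ is continuously differentiable, and $\|F'(z)-F'(z')\|\le\delta L$ whenever $\|z-z'\|\le r$.

**Example 1.** If $F'$ is uniformly continuous, then for every $\delta>0$ Assumption 3 holds with some $r>0$. If $F'$ is $L_2$-Lipschitz, one can take $r=\delta L/L_2$. In particular, all three assumptions hold for $L$-smooth interaction dominant functions [10], [15, Example 1] with a uniformly continuous Hessian.

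In all algorithms, lemmas and proofs we replace $F$ by $F(z_0+\cdot)/L$. Thus $L=1$, $z_0=0$ and $\rho=\kappa$ there. Theorems are stated in the original units.

## 4 Optimistic anchored gradient (OAG) method for Lipschitz continuous and comonotone operators

For $\kappa\in(-1,1)$ and $b\in(\max\{0,-\kappa\},1)$, set
$$a=\frac{1-b^2}{b},\qquad B=2(b+\kappa),\qquad\gamma_b=\frac{aB}{a+B},\qquad A_k=B+k\gamma_b.$$
Let $m$ be the least positive integer with $(1+b)b^m\le\frac12\sqrt{1-b^2}\,(1-b^m)$. Let $\mathcal P(w,p)$ be the result of $m$ steps of the iteration $z\leftarrow w-bFz$ started at $p$.

> **Algorithm 1 (OAG).** Set $w_0=\mathcal P(0,0)$ and $g_0=(Fw_0+bw_0)/(1-b^2)$. For $k=0,1,\ldots$, compute
> $$w_{k+1}=\frac{A_k}{A_{k+1}}(w_k-\gamma_bg_k),\qquad p_{k+1}=w_{k+1}-\frac{A_k}{A_{k+1}}\,b\,g_k,\qquad g_{k+1}=Fp_{k+1}.$$
> When stopped at an index $k\ge1$, return $z_k=\mathcal P(w_k,p_k)$.

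**Theorem 4.1.** *Under Assumptions 1 and 2 with $\kappa\in(-1,1)$, OAG computes $z_k$ with $k+2m$ evaluations of $F$, and*
$$\|Fz_k\|^2\le\frac{4L^2R^2}{(B+k\gamma_b)^2}\qquad\text{for all }k\ge1.$$

The proof is in Section 7. The choice $b=(1-\kappa)/2$, used in Table 1, gives
$$\gamma_b=\frac{(1+\kappa)(3-\kappa)}{5-3\kappa}.\tag{3}$$

### 4.1 Comparison to FEG

The speed (3) exceeds $\frac12+\kappa$ by $\frac{1-3\kappa+4\kappa^2}{2(5-3\kappa)}$, which is positive on $(-1,1)$.

### 4.2 Comparison to the inexact Halpern iteration ($\rho<0$)

In the leading term, OAG removes the logarithm and one factor $1/(1+\kappa)$ from the bound of [1]. The remaining constant is sharp at the threshold. Indeed, put $\nu=\pi/(\pi+\psi)$ and $\varphi=(\pi-\psi)/2$. Then $\gamma_*=2\nu\sin(2\varphi)\tan(\nu\varphi)$ and $1+\kappa=2\sin^2\varphi$. Hence both (2) and (3) equal $(\frac12+o(1))(1+\kappa)$ as $\kappa\to-1$. By Theorem 8.1 below, the optimal coefficient of $LR/\epsilon$ under Assumptions 1 and 2 is therefore $(4+o(1))/(1+\kappa)$.

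### 4.3 Comparison to the Halpern iteration ($\rho>0$)

At $b=0$, the function $1/\gamma_b=b/(1-b^2)+1/(2b+2\kappa)$ has value $1/(2\kappa)$ and derivative $1-1/(2\kappa^2)$. So OAG with a small $b$ is faster than the Halpern iteration when $0<\kappa<1/\sqrt2$. Moreover, $\gamma_*(\kappa)>2\kappa$ for all $\kappa\in(0,1)$, because $t\cot t$ decreases on $(0,\pi)$.

## 5 Block anchored gradient (BAG) method

BAG takes long anchored steps, each computed by a block of evaluations designed for affine operators.

An *$n$-call scheme* is a fixed array of real coefficients $C_{ji}$. Applied to a map $\Phi$, it sets
$$d^1=0,\qquad d^{j+1}=\sum_{i\le j}C_{ji}\Phi(d^i)\quad(1\le j<n),$$
and returns $d=d^n$ together with $\Phi(d)$. If $\Phi(d)=e+Jd$, then $Jd^j=\Phi(d^j)-\Phi(0)$. So any fixed computation that starts from $e$ and uses linear combinations and $n-2$ products with $J$ is realized by an $n$-call scheme.

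Let $\mathcal J_\rho$ be the set of real square matrices, of any size, with $\|J\|\le1$ and $\langle Jz,z\rangle\ge\rho\|Jz\|^2$ for all $z$. A scheme *has step $\Gamma$* on a set of matrices if there is $\sigma<1$ such that its output on $\Phi(d)=e+Jd$ satisfies
$$\|d+\Gamma(e+Jd)\|\le\sigma\|d\|\tag{4}$$
for every $J$ in the set and every $e$.

**Lemma 5.1.** *Let $\rho\in(-1,1)$ and $0<\gamma<\gamma_*(\rho)$. For arbitrarily large $\Gamma$, there are schemes with step $\Gamma$ on $\mathcal J_\rho$ and at most $\Gamma/\gamma$ calls.*

These schemes are constructed in Appendix A.3. On a nonlinear operator a scheme may fail, so BAG tests its output and falls back on OAG.

> **Algorithm 2 (BAG).** Input: a scheme with step $\Gamma$, $\eta=\Gamma+2\rho>0$, a constant $c>0$, an integer $t\ge1$, and $b$. For $k=0,1,\ldots$:
>
> 1. Set $z_{k+1/2}=\frac k{k+1}(z_k-\eta Fz_k)$ and $\Phi_k(d)=F(z_{k+1/2}+d)-\frac k{k+1}Fz_k$.
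> 2. Unless a failure occurred in the previous $t$ iterations, apply the scheme to $\Phi_k$. Accept its output $d$ as $d_k$ if
> $$2\langle\Phi_k(d),d\rangle+\Gamma\|\Phi_k(d)\|^2\le-c\|\Phi_k(0)\|^2,\tag{5}$$
> and record a failure otherwise.
> 3. If no point was accepted, let $d_k$ be the output of OAG on $\Phi_k$, stopped at the first $j\ge1$ with $A_j\ge\eta$.
> 4. Set $z_{k+1}=z_{k+1/2}+d_k$.

Steps 1 and 4 with $\Gamma=1$ and $d_k=-\Phi_k(0)$ give FEG.

**Theorem 5.1.** *Let $\kappa\in(-1,1)$, let $b$ be as in Section 4, and let $\theta\in(0,1)$. There are parameters of BAG and constants $\delta,C>0$, all depending only on $(\kappa,b,\theta)$, such that the following hold for every $\epsilon>0$.*

*(i) Under Assumptions 1 and 2, BAG reaches $\|Fz_k\|\le\epsilon$ within*
$$(1+\theta)\frac{2LR}{\gamma_b\,\epsilon}+C\quad\text{evaluations.}$$

*(ii) If Assumption 3 also holds with this $\delta$ and some $r>0$, it does so within*
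$$(1+\theta)\frac{2LR}{\gamma_*(\kappa)\,\epsilon}+C\big(1+(R/r)^{2/3}\big)\quad\text{evaluations.}$$

The method evaluates only $F$, and uses none of $r$, $R$ and $\epsilon$. Combining part (ii) with Theorem 8.1 gives the exact constant.

**Corollary 5.2.** *Fix $L,R>0$, $\kappa\in(-1,1)$ and a modulus of continuity for the Jacobian. Let $N(\epsilon)$ be the least number of evaluations with which a deterministic method finds $\|Fz\|\le\epsilon$ for all operators in this class, in all dimensions. Then*
$$\lim_{\epsilon\to0}\epsilon N(\epsilon)=\frac{2LR}{\gamma_*(\kappa)}.$$

## 6 BAG under the minimax structure

Let $\Sigma=\operatorname{diag}(I_{d_x},-I_{d_y})$. The Jacobian of a $C^1$ saddle gradient satisfies $J^\top=\Sigma J\Sigma$. A *split scheme* is a scheme whose coefficients $C_{ji}$ are real linear combinations of $I$ and $\Sigma$. It can multiply by $J^\top$ at the cost of one call.

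**Lemma 6.1.** *Let $\rho\le0$ and $0<\gamma<1$. For arbitrarily large $\Gamma$, there are split schemes with step $\Gamma$ on $\{J\in\mathcal J_\rho:J^\top=\Sigma J\Sigma\}$ and at most $\Gamma/\gamma$ calls.*

The proof is in Appendix A.4. BAG-S is Algorithm 2 with such a scheme. For $\kappa\le-1$, where OAG is unavailable, it tries the scheme at every iteration and uses the damped Newton iteration of Appendix A.5 in step 3.

**Theorem 6.1.** *Let $\kappa\le0$ and $\theta\in(0,1)$. There are parameters of BAG-S and constants $\delta,C>0$, depending only on $(\kappa,\theta)$, with the following property. If the saddle gradient of (1) satisfies Assumptions 1–3 with this $\delta$, then BAG-S reaches $\|Fz_k\|\le\epsilon$ within*
$$(1+\theta)\frac{2LR}{\epsilon}+C\big(1+(R/r)^{q}\big)$$
*evaluations, where $q=\frac23$ for $\kappa>-1$ and $q=2$ for $\kappa\le-1$.*

Thus negative comonotonicity affects only the additive term. In contrast, for span methods the coefficient of $LR/\epsilon$ is at least $3\sqrt3/2$ for all $\kappa\le0$, and it diverges as $\kappa\to-1$ (Theorem 8.1).

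## 7 Convergence analysis with potential lemmas

We use the potential of [8, 15, 25], regarded as a function of an arbitrary point:
$$V_A(z)=A^2\|Fz\|^2+2A\langle Fz,z-\rho Fz\rangle,\qquad A\ge0.$$
Comonotonicity between $z$ and $z_*$ gives
$$V_A(z)\ge A^2\|Fz\|^2-2AR\|Fz\|\ge-R^2.\tag{6}$$
In particular, $V_A(z)\le0$ with $A>0$ implies $\|Fz\|\le2R/A$.

**Lemma 7.1.** *Let $A\ge0$, $\eta>0$ and $A'=A+\eta$. For any $z,z'$, put $Z=Az$, $U=AFz$, $Z'=A'z'$ and $U'=A'Fz'$. Under Assumption 2,*
$$V_{A'}(z')-V_A(z)\le\|U'\|^2-\|U\|^2+\frac2\eta\big\langle U'-U,\;Z'-Z-\rho(U'-U)\big\rangle.$$

*Proof.* Write $\tilde z=z-\rho Fz$ and $\tilde z'=z'-\rho Fz'$. The last inner product equals
$$AA'\langle Fz'-Fz,\tilde z'-\tilde z\rangle+\eta A'\langle Fz',\tilde z'\rangle-\eta A\langle Fz,\tilde z\rangle,$$
and its first term is nonnegative. ∎

The analysis of OAG bounds the potential at every point of the space, rather than along one sequence.

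**Lemma 7.2.** *Let Assumptions 1 and 2 hold, whether or not $F$ has a zero, and put $\Delta=\frac{bB}9\|F0\|^2$. For all $k\ge1$ and all $z$, OAG satisfies*
$$V_{A_k}(z)+\Delta\le\frac{A_k^2}{bB}\Big(\|z+bFz-w_k\|^2-(1-b^2)\|z-p_k\|^2\Big).\tag{7}$$
*Moreover,*
$$V_{A_k}(z_k)\le-\Delta.\tag{8}$$

The proof is in Appendix B. The next lemma transfers schemes from affine to nearly affine maps.

**Lemma 7.3.** *For each scheme, split or not, there is a constant $C_1$ with the following property. Let $\Phi$ be $1$-Lipschitz, $e=\Phi(0)$ and $\|J\|\le1$. Suppose that $\|\Phi(d)-e-Jd\|\le\delta\|d\|$ for $\|d\|\le r$, and that $C_1\|e\|\le r$. Let $d$ and $\bar d$ be the outputs on $\Phi$ and on $e+J(\cdot)$. Then*
$$\|d\|,\|\bar d\|\le C_1\|e\|,\qquad\|d-\bar d\|+\|\Phi(d)-e-J\bar d\|\le C_1\delta\|e\|.$$

*Proof.* Since $\|\Phi(d^i)\|\le\|e\|+\|d^i\|$, induction bounds all iterates of both runs by a fixed multiple of $\|e\|$. For large $C_1$ they therefore lie in the ball of radius $r$. There, $\|\Phi(d^i)-e-J\bar d^i\|\le\delta\|d^i\|+\|d^i-\bar d^i\|$, and a second induction gives the claim. ∎

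### 7.1 Convergence analysis for OAG

*Proof of Theorem 4.1.* The bound follows from (6) and (8). The method spends $m+1$ evaluations on $w_0$ and $g_0$, then $k-1$ on $g_1,\ldots,g_{k-1}$, and $m$ on $z_k$. ∎

### 7.2 Convergence analysis for BAG and BAG-S

*Proof of Theorem 5.1, and of Theorem 6.1 for $\kappa>-1$.* Let $\bar\gamma=\gamma_*(\kappa)$ for BAG. For BAG-S, let $\bar\gamma=1$ and $b=(1-\kappa)/2$.

*Parameters.* By Lemma 5.1 or 6.1, choose an $n$-call scheme whose step is so large that $\eta>0$ and
$$n\le\Big(1+\frac\theta4\Big)\frac\eta{\bar\gamma},\qquad n':=\frac\eta{\gamma_b}+2m+2\le\Big(1+\frac\theta4\Big)\frac\eta{\gamma_b}.\tag{9}$$
Step 3 costs at most $n'$ evaluations, including $Fz_{k+1}$. Take $t\ge4/\theta$.

If $d$ and $v=e+Jd$ satisfy (4), then $\|e\|\le\|v\|+\|d\|\le(1+2/\Gamma)\|d\|$. Squaring (4) therefore gives
$$2\langle v,d\rangle+\Gamma\|v\|^2\le-c_0\|e\|^2,\qquad c_0=\frac{1-\sigma^2}{\Gamma(1+2/\Gamma)^2}.\tag{10}$$
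Take $c=\min\{c_0/2,\;bB/(9A_j)\}$, with $j$ as in step 3.

*Every $d_k$ satisfies (5).* Only step 3 needs checking. The map $\Phi_k$ satisfies Assumptions 1 and 2. Apply (8) to $\Phi_k$, divide by $A_j$, and use $A_j-2\rho\ge\Gamma$. This gives (5).

*Decrease of the potential.* Put $V_k=V_{k\eta}(z_k)$, $e_k=\Phi_k(0)$ and $v_k=\Phi_k(d_k)$. In Lemma 7.1 with $A=k\eta$, $z=z_k$ and $z'=z_{k+1}$, we have $U'-U=A'v_k$ and $Z'-Z+\eta U=A'd_k$. Hence
$$V_{k+1}-V_k\le\eta(k+1)^2\big(2\langle v_k,d_k\rangle+\Gamma\|v_k\|^2\big)\le-c\eta(k+1)^2\|e_k\|^2.$$
Since $V_0=0$, inequality (6) yields
$$\|Fz_k\|\le\frac{2R}{k\eta},\qquad\sum_{k\ge0}(k+1)^2\|e_k\|^2\le\frac{R^2}{c\eta}.\tag{11}$$
So $K=\lceil2R/(\eta\epsilon)\rceil$ iterations suffice.

*Part (i).* Theorems 4.1 and 8.1 imply $\gamma_b\le\gamma_*$. Thus both $n$ and $n'$ are at most $(1+\theta/4)\eta/\gamma_b$. There are at most $K/t+1$ failures, so the total cost is at most
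$$K\max\{n,n'\}+n\Big(\frac Kt+1\Big)\le\Big(1+\frac\theta4\Big)^2\frac{K\eta}{\gamma_b}+n\le(1+\theta)\frac{2R}{\gamma_b\epsilon}+C.$$

*Part (ii) and Theorem 6.1.* The matrix $J=F'(z_{k+1/2})$ lies in $\mathcal J_\rho$, and $J^\top=\Sigma J\Sigma$ in the minimax case. By Assumption 3, Lemma 7.3 applies to $\Phi_k$ whenever $C_1\|e_k\|\le r$. In that case the left side of (5) differs from that of (10) by $O(\delta)\|e_k\|^2$. Fix $\delta$ so small that this difference is at most $\frac{c_0}2\|e_k\|^2$.

A failure now requires $\|e_k\|>r/C_1$. If there are $\ell$ failures, (11) gives
$$\frac{\ell^3}3\cdot\frac{r^2}{C_1^2}\le\frac{R^2}{c\eta},$$
so $\ell=O((R/r)^{2/3})$. The total cost is at most $Kn+\ell(t+1)n'$, and (9) completes the proof. ∎

## 8 Discussion: limits of first-order methods

A *span method* keeps its queries and its output in $z_0$ plus the span of the previous values of $F$. FEG, OAG and BAG are span methods.

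**Theorem 8.1.** *Let $\kappa\in(-1,1)$. There are numbers $E_N$ with $\liminf_{N\to\infty}NE_N\ge2/\gamma_*(\kappa)$ such that the following holds in a dimension depending on $N$. For every deterministic method that makes $N$ evaluations and returns $\hat z$, some affine $F$ satisfying Assumptions 1 and 2 has a zero at distance $R$ from $z_0$, and*
$$\|F\hat z\|\ge E_NLR.$$
*For span methods, $F$ can be taken to be the saddle gradient of a quadratic.*

The proof is in Appendix C. Affine operators satisfy Assumption 3 for all $\delta$ and $r$, so the bound applies to the class in Corollary 5.2.

BAG-S escapes this bound by using $\Sigma$. Its speed is the best that the potential $V_A$ can certify.

**Lemma 8.1.** *Let $\rho\le0$. Consider a method that keeps $x$ and $y$ in the spans of their respective past partial gradients, makes $N$ evaluations, and returns $\hat z$. For some $1$-smooth convex-concave quadratic with a saddle point, $V_A(\hat z)\le0$ implies $A\le N+1$.*

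*Proof.* On $\mathbb R^{N+1}$, with subscripts denoting coordinates and $z_{N+2}=0$, let
$$(Fz)_1=\tfrac12(z_1+z_2)-1,\qquad(Fz)_j=\tfrac12(z_{j+1}-z_{j-1})\quad(2\le j\le N+1).$$
This is the saddle gradient of a convex-concave quadratic, with $x$ the odd and $y$ the even coordinates. Its matrix is invertible, and has norm at most $1$ because its absolute row and column sums are at most $1$.

Each evaluation activates at most one new coordinate, so $\hat z_{N+1}=0$. The coordinates of $F\hat z$ then sum to $-1$, which gives $\|F\hat z\|^2\ge1/(N+1)$. Also $\langle F\hat z,\hat z\rangle=\frac12\hat z_1^2-\hat z_1\ge-\frac12$. Hence $V_A(\hat z)\ge A^2/(N+1)-A$. ∎

## 9 Conclusion

We improved the range and the leading constant of the FEG bound under its own assumptions. For operators with a uniformly continuous Jacobian, we determined the optimal constant for every $\rho L\in(-1,1)$. For minimax problems with this regularity, we obtained the constant $4$ for every $\rho\le0$.

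Three questions are left open here. Without Assumption 3, we identify the optimal constant only in the limit $\rho L\to-1$. For unrestricted minimax methods, we do not close the gap between our constant $4$ and the lower constant $1$ of [25]. Finally, we did not optimize the block lengths or the additive constants, which may be large, so FEG can be preferable at low accuracy.

## Appendix

We use two classical results.

- **Von Neumann's inequality** [12]. Let $X$ be a matrix with $\operatorname{Re}\langle Xz,z\rangle\ge0$ for all $z$. If $g$ is holomorphic near the closed right half-plane and bounded on it, then $\|g(X)\|\le\sup_{\operatorname{Re}\lambda\ge0}|g(\lambda)|$.
- **Bernstein's inequality** [4]. If an entire function $g$ has exponential type at most $\tau$ and $|g|\le1$ on a line, then $|g'|\le\tau$ on that line.

Real matrices act on complex vectors in the usual way. For $J\in\mathcal J_\rho$ and complex $z$, we have $\operatorname{Re}\langle Jz,z\rangle\ge\rho\|Jz\|^2$. Auxiliary symbols are local to each subsection.

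### A Proofs for Sections 5 and 6

#### A.1 A filtering lemma

Fix $\zeta\in(0,1)$. Let $\tau$ be a random variable with mean $1$ and a $C^\infty$ density compactly supported in $(1-\zeta,1+\zeta)$. Let $W\in C_c^\infty(\mathbb R)$ equal $\mathbb E(\tau-t)_+$ for $t\ge0$. Then $W(0)=1$, and $W(t)=0$ for $t\ge1+\zeta$. For a power series $G(\xi)=\sum_jG_j\xi^j$, define
$$[G]_n=\sum_{j\ge0}W(j/n)\,G_j.$$

**Lemma A.1.** *There is $\sigma<1$, depending only on $W$, with the following property. Let $h,K>0$. Let $H$ be holomorphic in the unit disc, with real Taylor coefficients and $|H(\xi)-h/(1-\xi)|\le K$. Let $M$ be a real matrix with*
$$\langle Mz,z\rangle\ge0\ \text{ for all real }z,\qquad\|M\|\le K,\qquad\|(I+H(\xi)M)^{-1}\|\le\frac K{(1-|\xi|)^2}\ \text{ for }|\xi|<1.$$
*Then for all $n\ge n_0(W,h,K)$ and all $e$, the vector $d=[-H(I+HM)^{-1}e]_n$ satisfies*
$$\|d+hn(e+Md)\|\le\sigma\|d\|.$$

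*Proof. Step 1: the limiting functions.* Put $\phi(\lambda)=\mathbb Ee^{-\lambda\tau}$ and
$$Q(\lambda)=\int_0^\infty W(t)e^{-\lambda t}dt=\frac{\lambda-1+\phi(\lambda)}{\lambda^2},\qquad S(\lambda)=1+\lambda-\frac1{Q(\lambda)}=\frac{(1+\lambda)\phi(\lambda)-1}{\lambda-1+\phi(\lambda)}.$$
Let $\operatorname{Re}\lambda\ge0$. For $\lambda\ne0$ we have $|1-\phi(\lambda)|<|\lambda|$, and $Q(0)=\mathbb E\tau^2/2>\frac12$. So the entire function $Q$ has no zero in this half-plane.

Integration by parts gives $\phi(\lambda)=O(1/|\lambda|)$ there. Hence $(1+\lambda)Q\to1$ and $S\to0$ at infinity. In particular, $1/((1+\lambda)Q)$ is bounded on the half-plane.

For imaginary $\lambda\neq0$,
$$|\lambda-1+\phi|^2-|(1+\lambda)\phi-1|^2=|\lambda|^2(1-|\phi|^2)>0.$$
Also $|S(0)|=|1-2/\mathbb E\tau^2|<1$. The maximum principle now gives $\sigma_0:=\sup_{\operatorname{Re}\lambda\ge0}|S(\lambda)|<1$.

*Step 2: an integral formula.* Write $s=1+i\omega$. Fourier inversion for $W(t)e^t$ gives a Schwartz function $\chi$ with $W(t)=\int\chi(\omega)e^{-st}d\omega$. In particular, $\int\chi=1$.

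Let $\Gamma=hn$, $v=e+Md$ and $D(\xi)=-H(\xi)(I+H(\xi)M)^{-1}e$. With $\xi=\exp(-s/n)$,
$$d=\int\chi(\omega)D(\xi)\,d\omega,\qquad\Gamma v=\int\chi(\omega)\,\Gamma\big(e+MD(\xi)\big)\,d\omega.$$
Set $X=\Gamma M$, $w=\Gamma(I+X)^{-1}e$ and
$$E(s)=(sI+X)^{-1}(I+X)=I+(1-s)(sI+X)^{-1}.$$
For $\operatorname{Re}s\ge\frac12$ we have $\|(sI+X)^{-1}\|\le2$. So $E(s)$, $sE(s)$ and their derivatives are $O(|s|^2)$ on that half-plane, uniformly in $X$.

*Step 3: comparison.* For $|\omega|\le n^{1/4}$, we have $H(\xi)=\Gamma/s+O(1)$. Thus $\hat s=\Gamma/H(\xi)$ equals $s+O(|s|^2/n)$, and $\operatorname{Re}\hat s\ge\frac12$ for large $n$. Moreover,
$$D(\xi)=-E(\hat s)w,\qquad\Gamma(e+MD(\xi))=\hat sE(\hat s)w.$$
Replacing $\hat s$ by $s$ changes these vectors by $O(|s|^4/n)\|w\|$.

For $|\omega|>n^{1/4}$, both $D(\xi)$ and $\Gamma(e+MD(\xi))$ are $O(n^3)\|e\|$ by hypothesis, and $\|e\|\le(K+1/\Gamma)\|w\|$. Since $\chi$ is a Schwartz function, this range contributes $O(1/n)\|w\|$. The same holds for the integrals of $\chi E(s)w$ and $\chi sE(s)w$ over this range.

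Finally, $\int\chi(\omega)(sI+X)^{-1}d\omega=\int_0^\infty W(t)e^{-tX}dt=Q(X)$. Put $d^\circ=-Q(X)(I+X)w$. Up to errors of norm $O(1/n)\|w\|$, we obtain
$$d=d^\circ,\qquad\Gamma v=(I-XQ(X))(I+X)w,\qquad d+\Gamma v=S(X)d^\circ.$$
Von Neumann's inequality and Step 1 give $\|S(X)\|\le\sigma_0$ and $\|w\|=O(\|d^\circ\|)$. The claim follows with $\sigma=(1+\sigma_0)/2$. ∎

#### A.2 The conformal map

For $\psi\in(0,\pi)$ and $\nu=\pi/(\pi+\psi)$, define
$$\alpha(\xi)=\frac1\nu\arctan\Big(\tan(\nu\psi)\,\frac{1-\xi}{1+\xi}\Big),\qquad H_\psi=\frac{\sin(\psi-\alpha)}{\sin\alpha}=\sin\psi\cot\alpha-\cos\psi.$$
Since $\nu\psi<\pi/2$, the function $\alpha$ maps the unit disc conformally onto the strip $0<\operatorname{Re}\alpha<(\pi+\psi)/2$, with $\alpha(0)=\psi$. Hence $H_\psi$ is holomorphic in the disc and has real Taylor coefficients. Its only zero there is a simple zero at $0$.

Near $\xi=1$, the function $\alpha$ is holomorphic, and $\alpha=\frac{\tan(\nu\psi)}{2\nu}(1-\xi)+O(|1-\xi|^2)$. Away from $\xi=1$, it stays away from the poles of $\cot$. Therefore
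$$H_\psi(\xi)=\frac{\gamma_*(\cos\psi)}{1-\xi}+O(1)\quad\text{uniformly in the disc.}\tag{12}$$
With $u=\operatorname{Re}\alpha$, direct calculation gives
$$\operatorname{Re}H_\psi+\cos\psi=\frac{\sin\psi\,\sin2u}{2|\sin\alpha|^2},\qquad1-|H_\psi|^2=\frac{\sin\psi\,\sin(2u-\psi)}{|\sin\alpha|^2}.\tag{13}$$
The first expression is positive for $0<u<\pi/2$, and the second for $\psi/2<u<(\pi+\psi)/2$. So at each point of the disc, $\operatorname{Re}H_\psi>-\cos\psi$ or $|H_\psi|<1$.

#### A.3 Proof of Lemma 5.1

By continuity, choose $\ell\in(0,1)$, $\psi'\in(0,\pi)$ and $\zeta\in(0,1)$ such that
$$\ell\cos\psi'<\rho,\qquad h:=\ell\gamma_*(\cos\psi')>(1+\zeta)\gamma.$$
Let $H_0=\ell H_{\psi'}$ and $J\in\mathcal J_\rho$. We first bound $(I+H_0J)^{-1}$.

Where $|H_0|<\ell$, its norm is at most $1/(1-\ell)$. Elsewhere in the disc, $\operatorname{Re}H_0>-\ell\cos\psi'$. There, $g=(I+H_0J)z$ satisfies
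$$\operatorname{Re}\langle g,Jz\rangle\ge(\rho-\ell\cos\psi')\|Jz\|^2.$$
Thus $\|Jz\|=O(\|g\|)$ and $\|z\|=O(1+|H_0|)\|g\|$. By (12), in both cases $\|(I+H_0J)^{-1}\|=O(1/(1-|\xi|))$, uniformly in $J$.

Put $H=H_0+\rho$, $M=J(I-\rho J)^{-1}$ and $\tilde e=(I-\rho J)^{-1}e$. Then $M$ is monotone, $\|M\|\le1/(1-|\rho|)$, and
$$I+HM=(I+H_0J)(I-\rho J)^{-1}.$$
So Lemma A.1 applies with a constant $K$ independent of $J$. Define
$$U=(I+HM)^{-1}\tilde e=(I+H_0J)^{-1}e,\qquad\tilde d=[-HU]_n,\qquad v=[U]_n=\tilde e+M\tilde d.$$
With $\Gamma=hn$, the lemma gives $\|\tilde d+\Gamma v\|\le\sigma\|\tilde d\|$.

The scheme outputs $d=[-H_0U]_n=\tilde d+\rho v$. It satisfies $e+Jd=v$ and $\|d-\tilde d\|\le2\|\tilde d\|/\Gamma$. Hence (4) holds for large $n$, with a slightly larger $\sigma<1$.

Since $H_0(0)=0$, the $j$th Taylor coefficient of $H_0U$ is a real polynomial in $J$ of degree less than $j$, applied to $e$. The scheme therefore needs at most $(1+\zeta)n+2$ calls. This is at most $\Gamma/\gamma$ for large $n$. ∎

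#### A.4 Proof of Lemma 6.1

Choose $h\in(1,2)$ and $\zeta\in(0,1)$ with $h>2(1+\zeta)\gamma$. Fix $s_0\in(h/2,1)$. Choose $a\in(0,1)$ so close to $1$ that $a'=4a/(1+a)^2$ satisfies $1-a's_0^2\le\sqrt{1-s_0^2}$. By concavity in $s^2$,
$$1-a's^2\le\sqrt{1-s^2}\qquad(0\le s\le s_0).\tag{14}$$
For a large $\beta\ge|\rho|$, fixed below, let $\beta'=\beta+|\rho|+1$ and
$$M=J(I+\beta'J^\top),\qquad\mu(\xi)=\frac{\beta(1-\xi)^2}{h^2\xi}+\frac{(1+a)(1-\xi)}{h(1+a\xi)}.$$

*Step 1: the numerical range.* The matrix $J^\top=\Sigma J\Sigma$ lies in $\mathcal J_\rho$. For a complex unit vector $z$, it follows that
$$(\beta+1)\|J^\top z\|^2\le\operatorname{Re}\langle Mz,z\rangle\le\beta'+1,\qquad|\operatorname{Im}\langle Mz,z\rangle|\le\|J^\top z\|.$$
So $M$ is monotone, and its numerical range lies in
$$\mathcal W=\{u+iv:(\beta+1)v^2\le u\le\beta'+1\}.$$

*Step 2: Lemma A.1 applies to $H=1/\mu$.* For $\xi=e^{i\vartheta}$ and $s=|\sin(\vartheta/2)|$, write $-\mu(\xi)=u+iv$. Then
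$$u=\frac{4\beta s^2}{h^2}-\frac{2(1-a)s^2}{h(1+a)(1-a's^2)},\qquad v=\frac{\sin\vartheta}{h(1-a's^2)}.$$
If $s\le s_0$, then (14) gives $|v|\ge2s/h$. Hence $u\le\beta v^2$ and $(\beta+1)v^2-u\ge s^2$. Since $2s_0/h>1$, we can fix $\beta$ so large that $u\ge\beta'+2$ whenever $s\ge s_0$.

The functions $(\beta+1)v^2-u$ and $u-\beta'-1$ are nonpositive on $\mathcal W$ and Lipschitz on bounded sets. As $|1-\xi|=2s$, there is $c_1>0$ with
$$|\mu(\xi)+\lambda|\ge c_1|1-\xi|^2\qquad\text{for }\lambda\in\mathcal W\text{ and }|\xi|=1.\tag{15}$$

For $\lambda\in\mathcal W\setminus\{0\}$, the function $\mu+\lambda$ thus has no zero on the circle. Its winding number is constant on this connected set of $\lambda$. For $\lambda=1$, its values are positive at $\vartheta=0$, in the lower half-plane for $0<\vartheta<\pi$, negative at $\vartheta=\pi$, and in the upper half-plane afterwards. So the winding number is $-1$. Since $\mu$ has exactly one pole in the disc, $\mu+\lambda$ has no zero there.

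The maximum principle for $(1-\xi)^2/(\mu+\lambda)$ now extends (15) to the disc. The case $\lambda=0$ follows by continuity.

Consequently $H=1/\mu$ is rational, $H(0)=0$, and its only pole in the closed disc is at $1$. Since $\mu'(1)=-1/h$, the difference $H-h/(1-\xi)$ is bounded. By Step 1,
$$\|(I+HM)^{-1}\|=\|I-M(\mu I+M)^{-1}\|\le1+\frac{1+\beta'}{c_1(1-|\xi|)^2}.$$
With $\Gamma=hn$, Lemma A.1 gives a vector $\tilde d$ such that $g=\tilde d+\Gamma(e+M\tilde d)$ satisfies $\|g\|\le\sigma\|\tilde d\|$. Computing $\tilde d$ takes at most $2(1+\zeta)n$ products with $J$ or $J^\top$.

*Step 3: from $M$ back to $J$.* Let $d'=(I+\beta'J^\top)\tilde d$. Since $\beta'\ge2|\rho|$, we have $\|d'\|\ge\|\tilde d\|$. Its residual is
$$G=d'+\Gamma(e+Jd')=g+\beta'J^\top\tilde d.$$
With $P=I-JJ^\top$ and a positive integer $l$, the scheme outputs
$$d=d'+p,\qquad p=-\frac1\Gamma J^\top\sum_{i=0}^{l-1}P^iG.$$
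Then $d+\Gamma(e+Jd)=P^lG+p$ and $\|p\|\le l(1+\beta')\|\tilde d\|/\Gamma$.

It remains to bound $P^lJ^\top$. The matrix $T=J+J^\top+2|\rho|JJ^\top$ is positive semidefinite, with norm at most $c_2=2+2|\rho|$. For $\|z\|\le1$,
$$\|Tz\|^2\le c_2\langle Tz,z\rangle\le c_2^2\|J^\top z\|,\qquad\|Jz\|\le\|Tz\|+c_2\|J^\top z\|\le2c_2\|J^\top z\|^{1/2}.$$
Also $\|J^\top P^l\|^2\le\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2l}\le1/l$. Therefore $\|P^lJ^\top\|=\|JP^l\|\le2c_2l^{-1/4}$, and
$$\|d+\Gamma(e+Jd)\|\le\big(\sigma+2c_2\beta'l^{-1/4}+O(l/\Gamma)\big)\|\tilde d\|,\qquad\|d\|\ge\big(1-O(l/\Gamma)\big)\|\tilde d\|.$$
Taking first $l$ and then $n$ large gives (4). The number of calls is $2(1+\zeta)n+O(l)$, which is at most $\Gamma/\gamma$ for large $n$. ∎

#### A.5 Proof of Theorem 6.1 for $\kappa\le-1$

Choose a scheme from Lemma 6.1 with $\Gamma>2|\rho|$ and $n\le(1+\theta)\eta$. We describe the replacement for step 3.

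For $J\in\mathcal J_\rho$, we have $\|z+\Gamma Jz\|\ge\|z\|$. So the singular values of $J+I/\Gamma$ lie in $[1/\Gamma,1+1/\Gamma]$. A fixed number of gradient steps on $p\mapsto\|e+(J+I/\Gamma)p\|^2$ thus defines a split scheme $\mathcal N$ whose output satisfies $\|e+(J+I/\Gamma)p\|\le\frac14\|e\|$.

Let $G(d)=\Phi_k(d)+d/\Gamma$, and start from $d=0$. For $\tau=1,\frac12,\frac14,\ldots$, apply $\mathcal N$ to
$$\Phi^\tau(p)=\tau G(d)+\Phi_k(d+p)-\Phi_k(d).$$
Replace $d$ by $d+p$ for the first output $p$ with $\|G(d+p)\|\le(1-\tau/2)\|G(d)\|$. Repeat until $\|G(d)\|\le\|e_k\|/(2\Gamma+3)$, and return $d_k=d$.

*Cost.* We have $G(d+p)=(1-\tau)G(d)+\Phi^\tau(p)+p/\Gamma$. For small enough $\delta$, Lemma 7.3 shows that a trial is accepted once $\tau\|G(d)\|$ is below a fixed multiple of $r$. Since $\|G(d)\|\le\|e_k\|$, every accepted $\tau$ is at least a fixed multiple of $\min\{1,r/\|e_k\|\}$. The procedure therefore stops after $O((1+\|e_k\|/r)^2)$ evaluations.

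*Correctness.* At termination, $\|e_k\|\le\|G(d)\|+(1+1/\Gamma)\|d\|$ gives
$$\|d\|\ge\frac{2\Gamma}{2\Gamma+3}\|e_k\|\ge2\Gamma\|G(d)\|.$$
So $\|d+\Gamma\Phi_k(d)\|\le\frac12\|d\|$. Squaring shows that (5) holds for a small enough $c\le c_0/2$. Hence (11) remains valid.

As in Section 7.2, for small $\delta$ a failure requires $\|e_k\|>r/C_1$. The total cost of step 3 is therefore $O(\sum_k\|e_k\|^2/r^2)=O(R^2/r^2)$. The remaining cost is $n\lceil2R/(\eta\epsilon)\rceil$. ∎

### B Proof for Section 7

*Proof of Lemma 7.2. The subroutine.* Let $\bar z$ be the fixed point of the $b$-contraction $z\mapsto w-bFz$, and let $z=\mathcal P(w,p)$. Then
$$\|z+bFz-w\|\le(1+b)b^m\|p-\bar z\|,\qquad\|z-p\|\ge(1-b^m)\|p-\bar z\|.$$
By the choice of $m$,
$$\|z+bFz-w\|^2\le\tfrac14(1-b^2)\|z-p\|^2.\tag{16}$$
So (7) implies (8).

By Lipschitz continuity, (7) also implies that, for all $z$,
$$V_{A_k}(z)+\Delta\le\frac{A_k^2}{bB}\Big(\|z+bFz-w_k\|^2-(1-b^2)\|Fz-g_k\|^2\Big).\tag{17}$$
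It suffices to prove (17) for $k=0$, and to show that (17) at $k$ implies (7) at $k+1$.

*The base case.* Here $A_0=B$. Expanding the squares, the right side of (17) minus $V_B(z)$ equals
$$\frac Bb\Big(\|z-w_0\|^2-\|Fz-Fw_0\|^2+\|w_0\|^2-\frac{\|w_0+bFw_0\|^2}{1-b^2}\Big).$$
By Lipschitz continuity and (16), this is at least $\frac{3B}{4b}\|w_0\|^2$. Also by (16), $\|F0\|\le\|Fw_0\|+\|w_0\|\le\frac5{2b}\|w_0\|$. The expression is therefore at least $\frac{3bB}{25}\|F0\|^2\ge\Delta$.

*The induction step.* Write $A=A_k$, $A'=A_{k+1}$ and $\gamma=\gamma_b$. Fix $z'$, and set
$$T=A'(z'+bFz'-w_{k+1}),\qquad D=A'Fz'-Ag_k,\qquad S=T+aD.$$
Since $I+bF$ is surjective, we can choose $z$ such that
$$T_0:=A(z+bFz-w_k)=b^2S.$$
Use the notation of Lemma 7.1, and put $E=U'-U$. Then $A(Fz-g_k)=D-E$. The update $A'w_{k+1}=A(w_k-\gamma g_k)$ gives
$$Z'-Z=T-T_0-\gamma Ag_k-bE,\qquad T-T_0=a(bS-D).$$
Add Lemma 7.1, with $\eta=\gamma$, to (17) at $z$. Using $1+a/B=a/\gamma$, we get
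$$\begin{aligned}
V_{A'}(z')+\Delta&\le\|D\|^2-\frac a\gamma\|D-E\|^2+\frac{2a}\gamma\langle E,bS-D\rangle-\frac B\gamma\|E\|^2+\frac{b^3}B\|S\|^2\\
&=-\frac aB\|D\|^2+\frac{2ab}\gamma\langle E,S\rangle-\frac{a+B}\gamma\|E\|^2+\frac{b^3}B\|S\|^2\\
&\le-\frac aB\|D\|^2+\frac{b^2(a+b)}B\|S\|^2\\
&=\frac1{bB}\Big(\|T\|^2-(1-b^2)\|T-bD\|^2\Big).
\end{aligned}$$
The second inequality maximizes over $E$, and the last equality uses $a+b=1/b$. Since $T-bD=A'(z'-p_{k+1})$, this is (7) at $k+1$. ∎

### C Proof for Section 8

*Proof of Theorem 8.1.* Take $L=R=1$. Define
$$\mathcal K=\{\lambda\in\mathbb C:|\lambda|\le1,\ \operatorname{Re}\lambda\ge\rho|\lambda|^2\},\qquad E_N=\min_p\max_{\lambda\in\mathcal K}|\lambda p(\lambda)|>0,$$
where $p$ ranges over real polynomials of degree at most $N$ with $p(0)=1$.

*Step 1: the size of $E_N$.* Let $\Psi=-1/H_\psi$ with $\psi=\arccos\rho$. Its only pole in the disc is a simple pole at $0$. We have $\Psi\in\mathcal K$ whenever $|H_\psi|\ge1$ and $\operatorname{Re}H_\psi\le-\rho$.

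By (13), $\Psi\in\mathcal K$ when $\alpha$ lies on either boundary line of the strip, and also when $\alpha$ is small with $\operatorname{Re}\alpha\le0$. The limits of $\Psi$ at the two ends of the strip exist, and lie in $\mathcal K$ because it is closed. So all limit points of $\Psi(\xi)$ as $|\xi|\to1$ lie in $\mathcal K$.

Let $P$ be a polynomial of degree at most $n$ with $|P|\le1$ on $\mathcal K$. The maximum principle gives $|\xi^nP(\Psi(\xi))|\le1$ in the disc.

Near $\xi=1$, the map $\Psi$ has a local inverse $\xi(\lambda)=1+\gamma_*\lambda+O(|\lambda|^2)$. If $\lambda$ is small and $|\xi(\lambda)|\ge1$, then $\operatorname{Re}\alpha\le0$, so $\lambda\in\mathcal K$. Thus, on a fixed neighborhood of $0$,
$$|P(\lambda)|\le\max\{1,|\xi(\lambda)|^{-n}\}.$$

Apply this with $n=N+1$ and $P_n(\lambda)=\lambda p(\lambda)/E_N$, where $p$ is optimal. The functions $g_n(s)=e^{\gamma_*s/2}P_n(s/n)$ are locally uniformly bounded. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire function $g$ with
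$$|g(s)|\le e^{\gamma_*|\operatorname{Re}s|/2}.$$
Bernstein's inequality gives $|g'(0)|\le\gamma_*/2$. Since $g_n'(0)=1/(nE_N)$, we conclude that $\liminf NE_N\ge2/\gamma_*$.

*Step 2: span methods.* The optimal $p$ minimizes the maximum of the convex quadratics $p\mapsto|\lambda p(\lambda)|^2$ over the compact set $\mathcal K$. Hence a finite convex combination of the active quadratics is stationary at the optimum. This gives $\lambda_1,\ldots,\lambda_l\in\mathcal K$ and probability weights $\pi_j$ with
$$\sum_j\pi_j|\lambda_jp(\lambda_j)|^2\ge E_N^2\qquad\text{for every admissible }p.$$
Identify $\mathbb R^{2l}$ with $\mathbb C^l$. Let $J=\operatorname{diag}(\lambda_j)$, $z_*=(\sqrt{\pi_j})_j$ and $F_0z=J(z-z_*)$. Then $J\in\mathcal J_\rho$ and $\|z_*\|=1$. Multiplication of $x+iy$ by $u+iv$ is the saddle gradient of $\frac u2(x^2-y^2)-vxy$, so $F_0$ is the saddle gradient of a quadratic.

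Let $\mathcal V_j$ be the real span of $Jz_*,\ldots,J^jz_*$, with $\mathcal V_0=\{0\}$. Then $F_0\mathcal V_{j-1}\subseteq\mathcal V_j$, so a span method returns a point $\hat z\in\mathcal V_N$. Every such point has $F_0\hat z=-Jp(J)z_*$ for an admissible $p$. Hence $\|F_0\hat z\|\ge E_N$.

*Step 3: deterministic methods.* We use the rotation argument of [7, 19]. Choose an orthonormal basis $b_1,\ldots,b_{2l}$ whose first $j$ vectors span $\mathcal V_j$ for $j\le N+1$. This is possible because $J$ is invertible, so a linear dependence among $Jz_*,\ldots,J^{N+1}z_*$ would contradict Step 2.

Let $F=UF_0(U^\top\cdot)$, for a linear isometry $U:\mathbb R^{2l}\to\mathbb R^{2l+N+1}$ built as follows. When the $j$th query is made, choose $Ub_j$ orthogonal to the first $j$ queries and to $Ub_1,\ldots,Ub_{j-1}$. After the output is produced, choose the remaining images orthonormally, and orthogonal to all queries and to the output.

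The $j$th query is then mapped by $U^\top$ into $\mathcal V_{j-1}$. Its answer depends only on $Ub_1,\ldots,Ub_j$, so the construction is consistent. The operator $F$ satisfies Assumptions 1 and 2 and vanishes at the unit vector $Uz_*$. Finally, $U^\top\hat z\in\mathcal V_N$, which gives $\|F\hat z\|\ge E_N$. ∎
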